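\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{Def}{Definition}
\newtheorem{Rem}{Remark}

\newcommand{\nest}{\mathsf{NEST}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sW}{\mathbb{W}}
\newcommand{\sA}{\mathbb{A}}
\newcommand{\sB}{\mathbb{B}}
\newcommand{\sC}{\mathbb{C}}
\newcommand{\sG}{\mathbb{G}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\hw}{\hat{\mathbf{w}}}
\newcommand{\inprod}[2]{\langle #1 , #2 \rangle}

\begin{document}

\title{Differentially Private Minimization of Non-Convex Functions\\ at the Convex Rate}
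\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cost of differential privacy in empirical risk minimization is well understood for convex losses: with $N$ samples and $D$ parameters, the optimal excess risk is about $\sqrt{D}/(\epsilon N)$. For non-convex losses, even that of a single neuron, the standard guarantee is the $D/(\epsilon N)$ of the exponential mechanism. This paper shows that the smaller rate does not require convexity. We introduce Nested Exponential Sampling with Tempering ($\nest$), an $(\epsilon,\delta)$-differentially private mechanism for global minimization. Its excess risk is $\tilde O(\Gamma\sqrt{D}/(\epsilon N))$, where $\Gamma$ is the Gaussian width of the set of gradients that one record can produce. Every Lipschitz generalized linear model, convex or not, can therefore be fitted at the convex rate. For losses that depend on $k$ linear functions of the parameter per record, we determine the minimax excess risk up to logarithmic factors: it is $\min\{1,\sqrt{k/(\epsilon N)},\sqrt{kD}/(\epsilon N)\}$. For feed-forward networks with $H$ neurons and any depth we obtain $\tilde O(\sqrt{HD}/(\epsilon N))$. The results are information-theoretic. They also hold when the data are split among honest-but-curious sites, a minority of which may collude.
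\end{abstract}

\section{Introduction}

Institutions that hold sensitive records often wish to fit a joint model. Differential privacy (DP)~\cite{dmns,dkmmn} limits what the model reveals about any one record, and the basic question is how much accuracy this costs. The question has two parts: what is lost because the data are distributed, and what is lost even when they are pooled.

Imtiaz, Mohammadi and Sarwate~\cite{ims} addressed both parts. Their $\mathsf{CAPE}$ protocol uses correlated noise to compute averages across sites with the noise variance of the pooled computation. They combined it with a Gaussian version of the functional mechanism~\cite{zhang}, which perturbs the coefficients of a polynomial approximation to the loss. The aim is to minimize general cost functions privately, and their examples range from linear regression to a neural network. For a general Lipschitz loss, however, a polynomial of fixed degree leaves a bias that does not vanish with $N$. For the network they use noisy gradient descent, which need not approach the global minimum.

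How accurately such losses can be minimized has been unclear even for pooled data. Mechanisms that attain the rate $\sqrt D/(\epsilon N)$ for all convex Lipschitz losses rely on convexity in an essential way. Without it, one record can move the global minimizer to a distant basin. In this paper we attain the same rate for non-convex models. The quantity that matters is the number of directions in which a single record can influence the loss.

\medskip
\noindent\textbf{Related Works.}
All rates below are for $1$-Lipschitz losses on the unit ball, up to logarithmic factors. Private empirical risk minimization (ERM) was developed by Chaudhuri et al.~\cite{cms}. Bassily et al.~\cite{bst} showed that the optimal rate for convex losses is $\sqrt D/(\epsilon N)$ under approximate DP and $D/(\epsilon N)$ under pure DP. Talwar et al.~\cite{ttz} replaced $\sqrt D$ by the Gaussian width of a convex constraint set. For convex generalized linear models with unconstrained output, there are also dimension-free bounds~\cite{sstt,glm}, and we borrow the random projection step of~\cite{glm}. Optimal convex rates for sites that do not trust the aggregator appear in~\cite{glzw}.

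For non-convex losses, the exponential mechanism~\cite{mt} gives excess risk $D/(\epsilon N)$; see~\cite{bst,glot}. Random projection has been combined with it to obtain margin bounds~\cite{bms}. For a non-convex generalized linear loss, this combination gives $(\epsilon N)^{-1/3}$. We know of no earlier bound better than $\min\{D/(\epsilon N),(\epsilon N)^{-1/3}\}$ that holds for all such losses. Other work seeks stationary points instead of global minima~\cite{sstt,stat,luw}, or seeks efficiency given an optimization oracle~\cite{nrvw}.

Closest to our approach are Gopi et al.~\cite{gll} and Ganesh et al.~\cite{gtu}. They run the exponential mechanism at a low temperature and deduce privacy from the concentration of one record's loss under the sampling distribution. Their concentration comes from strong log-concavity, which is not available here. Our other ingredients also have precedents. Nested partition functions at several temperatures appear in the Parisi formula~\cite{panchenko} and in the multilevel Gibbs distributions of Asadi and Abbe~\cite{aa}. That noisy linear observations reduce the correlations of a measure is the principle of stochastic localization~\cite{eldan,em}. Those results do not apply directly, because our sampling distribution depends on the observation matrices. We use instead an uncertainty principle of the Donoho--Stark type~\cite{ds}.

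\medskip
\noindent\textbf{Our Contribution.}
\begin{itemize}
\item We propose the mechanism $\nest$. It selects from any finite subset $\sW$ of the unit ball with excess risk $\tilde O(\Gamma\sqrt{\log|\sW|}/(\epsilon N))$, where $\Gamma$ is the gradient width of a record (Theorems~\ref{thm:privacy} and~\ref{thm:utility}). No convexity, smoothness or distributional assumption is made.
\item We determine the minimax excess risk for losses of rank $k$, for all $k$, $D$ and $N$, up to logarithmic factors (Theorem~\ref{thm:rank}). When $\epsilon N\ge D$, non-convexity costs a factor $\sqrt k$ over the convex rate. For generalized linear models it costs only logarithmic factors.
\item We obtain excess risk $\tilde O(\sqrt{HD}/(\epsilon N))$, relative to the global minimum, for networks with $H$ neurons and $D$ weights (Proposition~\ref{prop:nn}).
\item We note that the same accuracy is available without a trusted curator, under the collusion threshold of~\cite{ims} (Proposition~\ref{prop:dist}).
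\end{itemize}
Like the exponential mechanism, $\nest$ takes exponential time in general. Our results concern the accuracy that privacy permits.

\section{Data and Privacy Model}\label{sec:model}

\noindent\textbf{Notation.}
Vectors and matrices are bold. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\bg$ for a standard Gaussian vector. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. The notation $\tilde O$ hides powers of $\log(DN/\delta)$ and of $\log\log|\sW|$. Throughout, $0<\epsilon\le1$ and $0<\delta\le 1/2$.

\medskip
\noindent\textbf{Distributed Data Setting.}
There are $S$ sites and an aggregator. Together the sites hold records $x_1,\dots,x_N$. A record $x$ has loss $f(x;\bw)$ at the parameter $\bw\in\R^D$, and the total loss is
\[
F(\bw)=\sum_{n=1}^N f(x_n;\bw).
\]
The \emph{excess risk} of a random output $\hw$ over a set $\mathbb K$ is $\frac1N\big(\E F(\hw)-\inf_{\mathbb K}F\big)$. We work with the pooled data until Section~\ref{sec:dist}.

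\begin{Def}[Differential privacy~\cite{dmns,dkmmn}]
An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if
\begin{equation}\label{eq:dp}
\Pr[\mathcal A(\mathbb D')\in\mathbb S]\le e^\epsilon\Pr[\mathcal A(\mathbb D)\in\mathbb S]+\delta
\end{equation}
for every event $\mathbb S$, whenever $\mathbb D'$ is obtained from $\mathbb D$ by replacing one record.
\end{Def}

\begin{Def}[Gradient width]\label{def:width}
A record $x$ has gradient width at most $\Gamma$ on $\sW$ if there is a set $\sG\subset\R^D$ with $\E\sup_{\bv\in\sG}|\inprod{\bv}{\bg}|\le\Gamma$ such that
\[
|f(x;\bw)-f(x;\bw')|\le\sup_{\bv\in\sG}|\inprod{\bv}{\bw-\bw'}|\qquad\text{for all }\bw,\bw'\in\sW .
\]
\end{Def}

\noindent If $f(x;\cdot)$ is Lipschitz on a ball containing $\sW$, we may take $\sG$ to be the set of its gradients at the interior points where it is differentiable. To see this, integrate along almost every segment parallel to $\bw-\bw'$ and use continuity. The set $\sG$ may depend on $x$, and the algorithm needs to know only $\Gamma$.

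\medskip
\noindent\textbf{Probabilistic Tools.}
The sub-Gaussian norm is $\|X\|_{\psi_2}=\inf\{\sigma>0:\E e^{X^2/\sigma^2}\le2\}$. Conditional expectation does not increase it. If $\|X\|_{\psi_2}\le\sigma$, then $\Pr[|X|>y]\le2e^{-y^2/\sigma^2}$ for all $y\ge0$. Conversely, this tail bound implies $\|X\|_{\psi_2}\le C\sigma$. For standard Gaussian $\bg\in\R^p$ and $\mathbf G\in\R^{p\times q}$, and $u\ge0$, we have~\cite{vershynin}
\begin{equation}\label{eq:gauss}
\Pr\big[\|\bg\|>\sqrt p+u\big]\le e^{-u^2/2},\qquad
\Pr\big[\|\mathbf G\|>\sqrt p+\sqrt q+u\big]\le e^{-u^2/2}.
\end{equation}
The unit ball of $\R^m$ has volume at most $(2\pi e/m)^{m/2}$.

We also use Talagrand's majorizing measure theorem~\cite{talagrand} in the following form. If a random vector $\boldsymbol\xi$ satisfies $\|\inprod{\bv}{\boldsymbol\xi}\|_{\psi_2}\le\tau\|\bv\|$ for all $\bv$, then for every bounded set $\sG$,
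\begin{equation}\label{eq:mm}
\Big\|\sup_{\bv\in\sG}|\inprod{\bv}{\boldsymbol\xi}|\Big\|_{\psi_2}\le C\tau\;\E\sup_{\bv\in\sG}|\inprod{\bv}{\bg}| .
\end{equation}
This is the tail version of the theorem (see~\cite{lmpv} or~\cite[Section 8.6]{vershynin}) applied to $\sG\cup\{\mathbf 0\}$. The diameter of that set is at most a constant times the expectation on the right.

\section{Nested Exponential Sampling with Tempering}

\subsection{Conventional Approach to Private Global Minimization}

Let $\sW$ be a finite subset of the unit ball. Let $b=2^J$ be the smallest power of two with $b\ge\max\{2,\log|\sW|\}$. The exponential mechanism outputs $\bw\in\sW$ with probability proportional to $e^{-\beta F(\bw)}$, and its excess risk is $O(b/(\beta N))$. Replacing a record adds a function $h$ to $F$. The resulting privacy loss is governed by $\beta$ times the fluctuation of $h$ under the sampling distribution. The worst-case fluctuation is of order one, which forces $\beta\approx\epsilon$.

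We would like to take $\beta\approx\epsilon\sqrt b$, which needs fluctuations of order $1/\sqrt b$. This fails whenever $F$ has two distant basins of equal weight and $h$ favors one of them. The choice between such basins must be made at a high temperature, and only the choice within a basin at a low one. But the basins depend on the data, and they may occur at every scale.

\subsection{Proposed Scheme: $\nest$}

\noindent\textbf{Random Cells.}
We let random projections separate the basins. Put $R=3\sqrt b$ and $m_j=2^j$ for $1\le j\le J$. Independently for each $j$, let $\bU_j\in\R^{m_j\times D}$ be a standard Gaussian matrix conditioned on
\begin{equation}\label{eq:good}
\max_{\bw\in\sW}\|\bU_j\bw\|\le R .
\end{equation}
By \eqref{eq:gauss} and $m_j\le b$, this event has probability at least $1-|\sW|e^{-2b}\ge1/2$. For $\bz\in\R^{m_j}$, define the cell
\[
\sC_j(\bz)=\big\{\bw\in\sW:\ \|\bU_j\bw-\bz\|_\infty\le R/\sqrt{m_j}\big\}.
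\]

\noindent\textbf{Tempered Weights.}
For $\sA\subseteq\sW$, define recursively
\begin{equation}\label{eq:Z}
Z_{J+1}(\sA)=\sum_{\bw\in\sA}e^{-\beta F(\bw)},\qquad
Z_j(\sA)=\int_{\R^{m_j}}\sqrt{Z_{j+1}\big(\sA\cap\sC_j(\bz)\big)}\;d\bz\quad(j=J,\dots,1).
\end{equation}
Each square root doubles the temperature. Algorithm~\ref{alg:nest} narrows the candidate set one cell at a time, beginning with the lowest dimension and the highest temperature.

\begin{algorithm}[t]
\caption{Nested Exponential Sampling with Tempering ($\nest$)}\label{alg:nest}
\begin{algorithmic}[1]
\Require Finite subset $\sW$ of the unit ball; total loss $F$; parameter $\beta>0$
\State Draw $\bU=(\bU_1,\dots,\bU_J)$ subject to \eqref{eq:good}, and set $\sA_1\gets\sW$
\For{$j=1,\dots,J$}
\State Draw $\bz_j$ with density $\sqrt{Z_{j+1}(\sA_j\cap\sC_j(\bz))}\,/\,Z_j(\sA_j)$
\State $\sA_{j+1}\gets\sA_j\cap\sC_j(\bz_j)$
\EndFor
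\State Draw $\hw\in\sA_{J+1}$ with probabilities $e^{-\beta F(\bw)}/Z_{J+1}(\sA_{J+1})$
\State \Return $\hw$
\end{algorithmic}
\end{algorithm}

The analysis rests on two lemmas, proved in Appendices~\ref{app:weights} and~\ref{app:local}.

\begin{lemma}[Weights]\label{lem:weights}
For any matrices $\bU$ and any $1\le j\le J+1$, the following hold.
\begin{enumerate}
\item[(a)] The set functions $Z_j$ and $\sqrt{Z_j}$ are zero on $\emptyset$ and positive elsewhere. They are monotone and submodular, and hence subadditive.
\item[(b)] For all $\sB\subseteq\sW$, we have $\Pr[\hw\in\sB\mid\bU,\bz_1,\dots,\bz_{j-1}]\le Z_j(\sA_j\cap\sB)/Z_j(\sA_j)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Localization]\label{lem:local}
Fix any $F:\sW\to\R$, any $\beta>0$ and any $0\le j\le J$. Draw $\bU,\bz_1,\dots,\bz_j$ as in Algorithm~\ref{alg:nest}. Then complete the algorithm twice, independently, obtaining $\hw$ and $\hw'$. For every fixed unit vector $\bv$,
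\[
\big\|\inprod{\bv}{\hw-\hw'}\big\|_{\psi_2}\le C\sqrt{bJ}\;2^{-j},
\]
where the probability includes the draw of $\bU$.
\end{lemma}

\noindent Each level thus halves the bound on the remaining uncertainty in any fixed direction, whatever the shape of $F$. This pays for halving the temperature at the next level.

\begin{theorem}[Privacy of $\nest$]\label{thm:privacy}
There is an absolute constant $c_0>0$ such that the following holds. Run Algorithm~\ref{alg:nest} with
\begin{equation}\label{eq:beta}
\beta=\frac{c_0\,\epsilon\sqrt b}{\Gamma J^{3/2}\sqrt{\log(2/\delta)}} .
\end{equation}
Suppose that $\mathbb D'$ is obtained from $\mathbb D$ by replacing $x$ with $x'$, and that both $x$ and $x'$ have gradient width at most $\Gamma$ on $\sW$. Then \eqref{eq:dp} holds. In particular, the algorithm is $(\epsilon,\delta)$-DP if every possible record has gradient width at most $\Gamma$.
\end{theorem}

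\begin{Rem}
Nothing is assumed about the other $N-1$ records. Their total loss may be an arbitrary function on $\sW$.
\end{Rem}

\begin{proof}
Let $F$ be the total loss on $\mathbb D$, and let $h=f(x';\cdot)-f(x;\cdot)$. For $t\in[0,1]$, consider the algorithm run on $F+th$. The law of $\bU$ does not depend on $t$. Given $\bU$, the density of $(\bz_1,\dots,\bz_J,\hw)$ is
\[
p_t=\prod_{j=1}^J\frac{\sqrt{Z_{j+1}(\sA_{j+1})}}{Z_j(\sA_j)}\cdot\frac{e^{-\beta(F+th)(\hw)}}{Z_{J+1}(\sA_{J+1})}
\]
on the set $\{\hw\in\sA_{J+1}\}$, which does not depend on $t$ either. We bound the score $Y_t=\partial_t\log p_t$.

Fix $t$, and take all expectations under the run on $F+th$. For $1\le j\le J+1$ put
\[
\beta_j=\beta\,2^{j-1}/b,\qquad M_j=\E\big[h(\hw)\mid\bU,\bz_1,\dots,\bz_{j-1}\big],
\]
and put $M_{J+2}=h(\hw)$. We claim that $\partial_t\log Z_j(\sA_j)=-\beta_jM_j$. For $j=J+1$ this follows from \eqref{eq:Z}, since $\beta_{J+1}=\beta$. For $j\le J$, differentiating \eqref{eq:Z} shows that $\partial_t\log Z_j(\sA_j)$ is the mean of $\frac12\partial_t\log Z_{j+1}(\sA_{j+1})$ over the draw of $\bz_j$. Since $\beta_j=\beta_{j+1}/2$, the claim follows by downward induction. Therefore
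\begin{equation}\label{eq:score}
Y_t=-\sum_{j=1}^{J+1}\beta_j\,(M_{j+1}-M_j).
\end{equation}

Fix $j$, and let $\hw'$ be the output of an independent completion given $\bU,\bz_1,\dots,\bz_{j-1}$. We apply Lemma~\ref{lem:local} to $F+th$ at level $j-1$, and then \eqref{eq:mm} to the sets $\sG$ of the records $x$ and $x'$. This gives
\[
\|h(\hw)-h(\hw')\|_{\psi_2}\le C\,\Gamma\sqrt{bJ}\;2^{-(j-1)} .
\]
The increment $M_{j+1}-M_j$ is the conditional expectation of $h(\hw)-h(\hw')$ given the original run through $\bz_j$, or through $\hw$ when $j=J+1$. So it obeys the same bound. By \eqref{eq:score} and the triangle inequality,
\[
\|Y_t\|_{\psi_2}\le C\,(J+1)\,\frac{\beta\,\Gamma\sqrt J}{\sqrt b}\le\sigma:=\frac{\epsilon}{\sqrt{\log(2/\delta)}},
\]
provided $c_0$ is small enough. Consequently,
\[
\E(|Y_t|-\epsilon)_+\le\int_\epsilon^\infty\frac{2y}{\epsilon}\,e^{-y^2/\sigma^2}dy=\frac{\sigma^2}{\epsilon}\,e^{-\epsilon^2/\sigma^2}\le\frac{\epsilon\delta}{2}.
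\]

Now fix $\mathbb S\subseteq\sW$, and let $q(t)$ be the probability that $\hw\in\mathbb S$ in the run on $F+th$. The score \eqref{eq:score} is bounded uniformly in $\bU$ and $t$, so we may differentiate under the integral:
\[
q'(t)=\E\big[Y_t\,\mathbf 1\{\hw\in\mathbb S\}\big]\le\epsilon\big(q(t)+\delta/2\big).
\]
Hence $q(1)+\delta/2\le e^\epsilon(q(0)+\delta/2)$. Since $e^\epsilon-1\le2$, we obtain $q(1)\le e^\epsilon q(0)+\delta$.
\end{proof}

\subsection{Utility Analysis}

The error introduced at a level is proportional to its dimension times its temperature. This product is the same at every level.

\begin{theorem}[Utility of $\nest$]\label{thm:utility}
For every $F$ and every $\beta>0$, Algorithm~\ref{alg:nest} satisfies $\E F(\hw)-\min_{\sW}F\le(3J+2)\,b/\beta$. With $\beta$ as in \eqref{eq:beta}, its excess risk over $\sW$ is therefore at most
\[
C\,\frac{\Gamma\sqrt{b}\,(\log b)^{5/2}\sqrt{\log(2/\delta)}}{\epsilon N}.
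\]
\end{theorem}

\begin{proof}
Fix $\bU$ satisfying \eqref{eq:good}, and let $\bw^*$ minimize $F$ on $\sW$. For $u\ge0$ let $\sB=\{\bw\in\sW:F(\bw)\ge F(\bw^*)+u\}$, which we may assume is nonempty. The cell $\sC_j(\bz)$ is empty unless $\|\bz\|\le2R$. It contains $\bw^*$ exactly when $\bz$ lies in a certain cube of side $2R/\sqrt{m_j}$. Therefore
\[
Z_j(\sB)\le\Big(\frac{2\pi e}{m_j}\Big)^{m_j/2}(2R)^{m_j}\sqrt{Z_{j+1}(\sB)},\qquad
Z_j(\{\bw^*\})=\Big(\frac{2R}{\sqrt{m_j}}\Big)^{m_j}\sqrt{Z_{j+1}(\{\bw^*\})}.
\]
Put $\lambda_j=\log\big(Z_j(\sB)/Z_j(\{\bw^*\})\big)$. Since $\log(2\pi e)<3$, we have $\lambda_j\le3\cdot2^{j-1}+\lambda_{j+1}/2$. Also $\lambda_{J+1}\le b-\beta u$. It follows that $\lambda_1\le3J+1-\beta u/b$. By Lemma~\ref{lem:weights},
\[
\Pr[\hw\in\sB\mid\bU]\le Z_1(\sB)/Z_1(\sW)\le e^{\lambda_1}\le\exp(3J+1-\beta u/b).
\]
Integrating the minimum of this bound and $1$ over $u\ge0$ proves the first claim. The second follows from $J=\log_2b$.
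\end{proof}

\subsection{Scope of $\nest$}\label{sec:scope}

Every subset $\mathbb K$ of the unit ball contains a $(1/N)$-net $\sW$ with at most $(3N)^D$ points. For $1$-Lipschitz losses, passing to the net adds at most $1/N$ to the excess risk. Theorems~\ref{thm:privacy} and~\ref{thm:utility} therefore give an $(\epsilon,\delta)$-DP algorithm with output in $\mathbb K$ and excess risk
\begin{equation}\label{eq:main}
\tilde O\Big(\frac{\Gamma\sqrt D}{\epsilon N}\Big)\quad\text{over }\mathbb K .
\end{equation}
The set $\mathbb K$ need not be convex, and smaller sets give better bounds. For example, the $s$-sparse vectors in the unit ball have a net with $\log|\sW|=O(s\log(DN))$, so $\sqrt D$ is replaced by $\sqrt s$.

\section{Application of $\nest$: Distributed Learning of Non-Convex Models}

\subsection{Optimal Rates for Losses of Low Rank}

\begin{Def}[Rank]
A loss has rank at most $k$ if for each record $x$ there is an orthogonal projection $\bP_x$ of rank at most $k$ such that $|f(x;\bw)-f(x;\bw')|\le\|\bP_x(\bw-\bw')\|$ for all $\bw,\bw'\in\R^D$.
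\end{Def}

\noindent Such a loss is $1$-Lipschitz. Taking $\sG$ to be the unit ball of the range of $\bP_x$ shows that every record has gradient width at most $\E\|\bP_x\bg\|\le\sqrt k$.

\begin{theorem}[Minimax rate]\label{thm:rank}
Let $1\le k\le D$, and put
\[
\alpha=\min\Big\{1,\ \sqrt{\frac{k}{\epsilon N}},\ \frac{\sqrt{kD}}{\epsilon N}\Big\}.
\]
\begin{enumerate}
\item[(a)] For every loss of rank at most $k$, there is an $(\epsilon,\delta)$-DP algorithm with output in $\R^D$ whose excess risk over the unit ball is $\tilde O(\alpha)$ on every dataset. The bound $\tilde O(\sqrt{kD}/(\epsilon N))$ is attained with output in the unit ball.
\item[(b)] If $\delta\le\epsilon/10$, there is a loss of rank at most $k$ for which every $(\epsilon,\delta)$-DP algorithm with output in $\R^D$ has excess risk at least $c\alpha$ over the unit ball on some dataset.
\end{enumerate}
\end{theorem}

\begin{proof}
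See Appendix~\ref{app:rank}.
\end{proof}

\noindent For $k=D$ we recover the rate $D/(\epsilon N)$ of the exponential mechanism. For smaller $k$ that rate is improved by a factor of at least $\sqrt{D/k}$, up to logarithms.

\subsection{Example -- Generalized Linear Models}

Let a record be a pair $(\bx,y)$ with $\|\bx\|\le1$. Let the loss be $\ell(\inprod{\bw}{\bx},y)$, where $\ell(\cdot,y)$ is any $1$-Lipschitz function. After rescaling, this covers the ramp and sigmoid losses for classification, Tukey's loss for robust regression, and a ReLU neuron with absolute loss. These losses have rank one. So $\nest$ attains excess risk $\tilde O(\sqrt D/(\epsilon N))$ with output in the unit ball. For such outputs and $\delta=o(1/N)$, even linear losses require excess risk $\Omega(\min\{1,\sqrt D/(\epsilon N)\})$~\cite{bst}.

If the records are i.i.d., the usual symmetrization and contraction inequalities show that the excess population risk exceeds the expected empirical one by $O(1/\sqrt N)$. The resulting rate $\tilde O(1/\sqrt N+\sqrt D/(\epsilon N))$ equals the optimal rate for private stochastic convex optimization~\cite{bftt}.

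\subsection{Example -- Neural Networks}

Consider a fully connected network with $L$ layers and arbitrary activation functions $\sigma_l$:
\[
\mathbf h_0=(\bx,1),\qquad \mathbf h_l=\big(\sigma_l(\mathbf W_l\mathbf h_{l-1}),\,1\big)\quad(1\le l\le L).
\]
The loss is a function of $\mathbf h_L$ and the label. Layer $l$ has $H_l$ neurons, and $H=\sum_{l\ge1}H_l$ does not count the inputs. The vector $\bw\in\R^D$ lists the entries of all the matrices $\mathbf W_l$.

\begin{prop}\label{prop:nn}
Suppose that the loss of every record is $\Lambda$-Lipschitz in $\bw$ on a fixed ball of radius $\rho$. Then there is an $(\epsilon,\delta)$-DP algorithm with output in that ball and excess risk $\tilde O\big(\Lambda\rho\sqrt{HD}/(\epsilon N)\big)$ over it.
\end{prop}

\begin{proof}
With the other layers fixed, the loss depends on $\mathbf W_l$ only through $\mathbf W_l\mathbf h_{l-1}$. So wherever the gradient exists, its $l$-th block has the form $\mathbf d_l\mathbf h_{l-1}^\top$, and $\sum_l\|\mathbf d_l\|^2\|\mathbf h_{l-1}\|^2\le\Lambda^2$. Let $\sG$ be the set of these gradients for one record, and arrange $\bg$ into matrices $\mathbf G_l$ shaped like the $\mathbf W_l$. The vector $\mathbf h_0$ is fixed by the record. By the Cauchy--Schwarz inequality and \eqref{eq:gauss},
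\[
\E\sup_{\bv\in\sG}\inprod{\bv}{\bg}^2\le\Lambda^2\Big(\frac{\E\|\mathbf G_1\mathbf h_0\|^2}{\|\mathbf h_0\|^2}+\sum_{l\ge2}\E\|\mathbf G_l\|^2\Big)
\le\Lambda^2\Big(H_1+C\sum_{l\ge2}(H_l+H_{l-1})\Big)\le C\Lambda^2H .
\]
Map the ball affinely onto the unit ball and divide the loss by $\Lambda\rho$. The new loss is $1$-Lipschitz with gradient width $O(\sqrt H)$, so \eqref{eq:main} applies.
\end{proof}

\noindent The exponential mechanism gives $\tilde O(\Lambda\rho D/(\epsilon N))$ here. The gain is $\sqrt{D/H}$, the square root of the average number of weights per neuron.

\subsection{Distributed Implementation}\label{sec:dist}

Suppose that all parties follow the protocol and that the sites share pairwise private channels. The aggregator may collude with fewer than $S/2$ sites. This includes the threshold $\lceil S/3\rceil-1$ of~\cite{ims}. Standard secure computation then removes the need for a curator.

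\begin{prop}\label{prop:dist}
Suppose that the records come from a finite set and have gradient width at most $\Gamma$, and choose $\beta$ by \eqref{eq:beta}. For every $\zeta>0$ there is a protocol whose output is within total variation distance $\zeta$ of the output of Algorithm~\ref{alg:nest} on the pooled data. The view of any permitted coalition is $(\epsilon,\delta+4\zeta)$-DP with respect to the records of the other sites.
\end{prop}

\begin{proof}
The output distributions of Algorithm~\ref{alg:nest} form a finite table indexed by datasets. Round each of them to a distribution with dyadic probabilities, within total variation distance $\zeta$. The rounded mechanism is $(\epsilon,\delta+(1+e^\epsilon)\zeta)$-DP, and it is a function of the data and of finitely many fair bits. The sites evaluate it with the protocol of Ben-Or et al.~\cite{bgw} and send the result to the aggregator. Under that protocol, the view of fewer than $S/2$ honest-but-curious sites can be simulated exactly from their inputs and the output. So the coalition's view is a post-processing of the output.
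\end{proof}

\section{Conclusions}

We have shown that private global minimization at the rate $\sqrt D/(\epsilon N)$ does not require convexity. It suffices that each record influences the loss through few directions. The $\nest$ mechanism uses random cells to make coarse decisions at high temperatures and fine decisions at low ones. It attains the minimax rate for losses of every rank up to logarithmic factors, and it improves on the exponential mechanism for neural networks.

We have not optimized the logarithmic factors, and we do not know whether the factor $\sqrt H$ is necessary for networks with standard activations. Our distributed protocol uses general secure computation and is far more expensive than $\mathsf{CAPE}$. It would be valuable to know whether the same accuracy can be reached efficiently given a non-private optimization oracle.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:weights}}\label{app:weights}

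(a) The function $Z_{J+1}$ is additive with positive weights. Suppose that $Z\ge0$ is monotone and submodular. As a set grows, its value under $Z$ does not decrease, and the gain from adding a fixed new element does not increase. The square root is increasing and concave, so $\sqrt Z$ is also monotone and submodular. Both properties are preserved by intersecting the argument with a fixed set, and by integration. This proves them for all $j$. Positivity holds because each $\bw$ lies in $\sC_j(\bz)$ for a set of $\bz$ of positive volume.

(b) For $j=J+1$ there is equality. Assume the claim for $j+1$, and write $\sA(\bz)=\sA_j\cap\sC_j(\bz)$. A ratio in $[0,1]$ is at most its square root. Integrating over those $\bz$ with $\sA(\bz)\ne\emptyset$, we find that the probability in question is at most
\[
\int\frac{\sqrt{Z_{j+1}(\sA(\bz))}}{Z_j(\sA_j)}\sqrt{\frac{Z_{j+1}(\sA(\bz)\cap\sB)}{Z_{j+1}(\sA(\bz))}}\;d\bz=\frac{Z_j(\sA_j\cap\sB)}{Z_j(\sA_j)}.\tag*{\qed}
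\]

\section{Two Analytic Lemmas}

The first lemma is a submodular analogue of Kneser's inequality for the volume of parallel sets.

\begin{lemma}[Dilation]\label{lem:dilate}
Let $\Psi$ be a monotone submodular function on the subsets of a finite set $\sA$, with $\Psi(\emptyset)=0$. Let $\mathbf y_{\bw}\in\R^m$ for $\bw\in\sA$, and put
\[
I(r)=\int_{\R^m}\Psi\big(\{\bw\in\sA:\|\mathbf y_{\bw}-\bz\|_\infty\le r\}\big)\,d\bz .
\]
Then $I(r')\le(r'/r)^mI(r)$ whenever $r'\ge r>0$.
\end{lemma}

\begin{proof}
First let $m=1$ and $0\le s\le r$. Consider the intervals of radius $r$ centered at $z-s$ and $z+s$. Their union and intersection are the intervals centered at $z$ of radii $r+s$ and $r-s$. Applying submodularity and integrating over $z$ gives $I(r+s)+I(r-s)\le2I(r)$. Since $\sA$ is finite, $I$ is continuous and $I(0)=0$. So $I$ is concave, and $I(r)/r$ is nonincreasing.

For general $m$, enlarge the cube one coordinate at a time. Fixing the other coordinates of $\bz$ only restricts the ground set. By Fubini's theorem, each enlargement therefore multiplies the integral by at most $r'/r$.
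\end{proof}

The second lemma says that two functions of bounded support in high dimension barely overlap after a random shift.

\begin{lemma}[Random shifts]\label{lem:shift}
Let $\phi,\psi\in L^2(\R^m)$ be nonnegative and vanish outside the centered ball of radius $\rho$. For every $a\in\R$,
\[
\E\int\phi(\bz)\,\psi(\bz+a\bg)\,d\bz\le\|\phi\|_{L^2}\|\psi\|_{L^2}\Big(e^{-m}+\exp\Big(-\frac{a^2m^2}{2e^4\rho^2}\Big)\Big).
\]
\end{lemma}

\begin{proof}
Normalize both $L^2$ norms to one, and let $V(\rho)$ be the volume of the ball of radius $\rho$. By Plancherel's theorem, the left side is at most
\[
(2\pi)^{-m}\int|\hat\phi(\boldsymbol\omega)|\,|\hat\psi(\boldsymbol\omega)|\,e^{-a^2\|\boldsymbol\omega\|^2/2}\,d\boldsymbol\omega .
\]
Let $\kappa=m/(e^2\rho)$. By the Cauchy--Schwarz inequality, the region $\|\boldsymbol\omega\|>\kappa$ contributes at most $e^{-a^2\kappa^2/2}$. The same inequality gives $|\hat\phi|,|\hat\psi|\le\sqrt{V(\rho)}$ pointwise. So the remaining region contributes at most $(2\pi)^{-m}V(\rho)V(\kappa)\le(e\rho\kappa/m)^m=e^{-m}$.
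\end{proof}

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

The case $j=0$ follows from $\|\hw-\hw'\|\le2$. Let $j\ge1$ and $m=m_j$, so that $2\le m\le b$. We will show that for all $t\ge0$,
\begin{equation}\label{eq:tail}
\Pr\big[|\inprod{\bv}{\hw-\hw'}|>t\big]\le528\,m^6\exp(-c_1t^2m^2/b),\qquad c_1=\frac1{1152\,e^4}.
\end{equation}
This suffices. Put $\nu=\log_2(528m^6)\le16J$. A probability is at most its $(1/\nu)$-th power, so \eqref{eq:tail} implies the tail bound $2\exp(-c_1t^2m^2/(b\nu))$, which gives the lemma. The left side of \eqref{eq:tail} vanishes for $t>2$, and the right side exceeds one for $t<2/m^2$. So assume $2/m^2\le t\le2$.

The idea is to slice $\sW$ into thin slabs orthogonal to $\bv$. The vector $\bU_j\bv$ essentially translates the projection of each slab. This leaves the weight of the slab almost unchanged, but it pulls different slabs apart.

\medskip
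\noindent\textbf{Step 1: Isolating one Gaussian vector.}
Fix all $\bU_i$ with $i\ne j$. Let $\bU_j$ be an unconditioned standard Gaussian matrix; the remaining steps of the algorithm are still well defined. It suffices to bound the probability that both \eqref{eq:good} and the event in \eqref{eq:tail} occur, and then to multiply by two. Write
\[
\bU_j=\bU^\circ+\bg\bv^\top,\qquad\bg=\bU_j\bv .
\]
Then $\bg$ is standard Gaussian in $\R^m$ and independent of $\bU^\circ$. By \eqref{eq:gauss}, $\Pr[\|\bg\|>R]\le e^{-2b}$. If \eqref{eq:good} holds and $\|\bg\|\le R$, then
\begin{equation}\label{eq:good2}
\max_{\bw\in\sW}\|\bU^\circ\bw\|\le2R .
\end{equation}
Fix any $\bU^\circ$ satisfying \eqref{eq:good2}. Let $Q(\bg)$ be the probability of the event in \eqref{eq:tail} given all the matrices. It remains to bound $\E\big[Q(\bg)\mathbf 1\{\|\bg\|\le R\}\big]$. In Steps 2--4 we assume $\|\bg\|\le R$.

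\medskip
\noindent\textbf{Step 2: The weights at level $j$ barely depend on $\bg$.}
Split $[-1,1]$ into $K=2m^2$ intervals of length $1/m^2$, with midpoints $a_1,\dots,a_K$. Let $\sB_p$ be the set of $\bw\in\sW$ for which $\inprod{\bv}{\bw}$ lies in the $p$-th interval. Put $r=R/\sqrt m$ and $r_\pm=r(1\pm\frac1{2m})$. For nonempty $\sA\subseteq\sW$, define
\begin{align*}
\phi_{\sA,p}(\bz)&=\sqrt{Z_{j+1}\big(\sA\cap\sB_p\cap\sC_j(\bz)\big)},\\
\phi^\pm_{\sA,p}(\bz)&=\sqrt{Z_{j+1}\big(\{\bw\in\sA\cap\sB_p:\|\bU^\circ\bw-\bz\|_\infty\le r_\pm\}\big)}.
\end{align*}
The function $Z_{j+1}$ involves only the matrices $\bU_i$ with $i>j$. So $\phi^\pm_{\sA,p}$ does not depend on $\bg$. For $\bw\in\sB_p$ we have
\[
\|\bU_j\bw-\bU^\circ\bw-a_p\bg\|_\infty\le\frac{R}{2m^2}\le\frac r{2m}.
\]
By monotonicity,
\begin{equation}\label{eq:sandwich}
\phi^-_{\sA,p}(\bz-a_p\bg)\le\phi_{\sA,p}(\bz)\le\phi^+_{\sA,p}(\bz-a_p\bg).
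\end{equation}

Put $I_p(\sA)=\int\phi^+_{\sA,p}$ and $Z_j^\circ(\sA)=\sum_pI_p(\sA)$, with $Z_j^\circ(\emptyset)=0$. We have $(r_+/r_-)^m\le e^{2m/(2m-1)}<4$. So Lemma~\ref{lem:dilate}, applied to $\Psi=\sqrt{Z_{j+1}}$, gives $\int\phi^-_{\sA,p}\ge I_p(\sA)/4$. Since $Z_j(\sA\cap\sB_p)=\int\phi_{\sA,p}$, it follows from \eqref{eq:sandwich} that
\[
I_p(\sA)/4\le Z_j(\sA\cap\sB_p)\le I_p(\sA).
\]
Monotonicity and subadditivity of $Z_j$ now give
\begin{equation}\label{eq:compare}
\frac{Z_j^\circ(\sA)}{4K}\le Z_j(\sA)\le Z_j^\circ(\sA).
\end{equation}

\medskip
\noindent\textbf{Step 3: The earlier cells barely depend on $\bg$.}
For $i<j$, define $Z_i^\circ$ from $Z^\circ_j$ by the recursion \eqref{eq:Z}. By \eqref{eq:compare} and induction,
\[
(4K)^{-2^{i-j}}Z_i^\circ\le Z_i\le Z_i^\circ .
\]
Let $\pi$ be the density of $(\bz_1,\dots,\bz_{j-1})$. Since $\sum_{i<j}2^{i-j}\le1$,
\begin{equation}\label{eq:prefix}
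\pi=\prod_{i<j}\frac{\sqrt{Z_{i+1}(\sA_{i+1})}}{Z_i(\sA_i)}\le4K\prod_{i<j}\frac{\sqrt{Z^\circ_{i+1}(\sA_{i+1})}}{Z^\circ_i(\sA_i)}=:4K\,\pi^\circ .
\end{equation}
Here $\pi^\circ$ is a probability density that does not depend on $\bg$. The set $\sA_j$, as a function of $\bz_1,\dots,\bz_{j-1}$, does not depend on $\bg$ either.

\medskip
\noindent\textbf{Step 4: Two outputs can lie in different slabs only if the slabs overlap.}
Condition on $\bz_1,\dots,\bz_{j-1}$, and write $\sA=\sA_j$. Given also $\bz_j=\bz$, Lemma~\ref{lem:weights}(b) bounds the probability of $\hw\in\sB_p$ by
\[
\frac{\phi_{\sA,p}(\bz)^2}{Z_{j+1}(\sA\cap\sC_j(\bz))}.
\]
This ratio lies in $[0,1]$, so it is at most its fourth root. The same applies to $\hw'\in\sB_q$, and the two outputs are conditionally independent. We multiply the two fourth roots, integrate against the density of $\bz_j$, and apply \eqref{eq:sandwich} and \eqref{eq:compare}:
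\begin{align}
\Pr[\hw\in\sB_p,\ \hw'\in\sB_q\mid\bU,\bz_1,\dots,\bz_{j-1}]
&\le\frac1{Z_j(\sA)}\int\sqrt{\phi_{\sA,p}(\bz)\,\phi_{\sA,q}(\bz)}\,d\bz\notag\\
&\le\frac{4K}{Z_j^\circ(\sA)}\int\sqrt{\phi^+_{\sA,p}(\bz-a_p\bg)\,\phi^+_{\sA,q}(\bz-a_q\bg)}\,d\bz.\label{eq:overlap}
\end{align}

\medskip
\noindent\textbf{Step 5: Averaging over $\bg$.}
Suppose that $\hw\in\sB_p$, $\hw'\in\sB_q$ and $|\inprod{\bv}{\hw-\hw'}|>t$. Then $|a_p-a_q|\ge t-1/m^2\ge t/2$. Call such a pair $(p,q)$ \emph{far}. By \eqref{eq:good2}, the functions $\phi^+_{\sA,p}$ vanish outside the ball of radius $2R+r_+\sqrt m\le4R=12\sqrt b$. Put $\theta=\exp(-c_1t^2m^2/b)$. Since $t\le2$ and $m\le b$, we have $e^{-2b}\le e^{-m}\le\theta$.

For a far pair, apply Lemma~\ref{lem:shift} to $\sqrt{\phi^+_{\sA,p}}$ and $\sqrt{\phi^+_{\sA,q}}$, with $a=a_p-a_q$ and $\rho=12\sqrt b$. It shows that the last integral in \eqref{eq:overlap}, averaged over an unrestricted standard Gaussian $\bg$, is at most $2\theta\sqrt{I_p(\sA)I_q(\sA)}$. Moreover, $\sum_{p,q}\sqrt{I_p(\sA)I_q(\sA)}\le KZ_j^\circ(\sA)$ by the Cauchy--Schwarz inequality. Combining \eqref{eq:prefix} with \eqref{eq:overlap} and using Tonelli's theorem, we get
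\[
\E\big[Q(\bg)\mathbf 1\{\|\bg\|\le R\}\big]\le(4K)^2\;\E_{\pi^\circ}\sum_{(p,q)\text{ far}}\frac{2\theta\sqrt{I_p(\sA_j)I_q(\sA_j)}}{Z_j^\circ(\sA_j)}\le32K^3\theta .
\]
By Step 1, the left side of \eqref{eq:tail} is at most $2(e^{-2b}+32K^3\theta)\le66K^3\theta=528\,m^6\theta$. \qed

\section{Proof of Theorem~\ref{thm:rank}}\label{app:rank}

\noindent\textbf{Upper Bound.}
The output $\mathbf 0$ has excess risk at most $1$. The bound $\tilde O(\sqrt{kD}/(\epsilon N))$ is \eqref{eq:main} with $\Gamma=\sqrt k$. It remains to attain $\tilde O(\sqrt{k/(\epsilon N)})$ when $\epsilon N\ge k$.

Let $D'=\lceil\epsilon N+2\log(4/\delta)\rceil$, and draw $\bPhi\in\R^{D'\times D}$ with i.i.d.\ $\mathcal N(0,1/D')$ entries. Run $\nest$ on the losses $\bu\mapsto f(x;\bPhi^\top\bu)$, over a $(1/N)$-net of the unit ball of $\R^{D'}$ with at most $(3N)^{D'}$ points. Use the parameters $\Gamma=3\sqrt k$, $\epsilon$ and $\delta/2$. Return $\bPhi^\top\hat\bu$, where $\hat\bu$ is the output of $\nest$.

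For a fixed record $x$, \eqref{eq:gauss} gives $\|\bPhi\bP_x\|\le3$ except with probability $e^{-D'/2}\le\delta/4$. On this event, $x$ has gradient width at most $3\sqrt k$ for the new loss. Given two neighboring datasets, both differing records have this property except with probability $\delta/2$. By Theorem~\ref{thm:privacy}, the algorithm is $(\epsilon,\delta)$-DP.

Let $\bw^*$ minimize $F$ on the unit ball, and let $\bu^*$ be a net point nearest to $\bPhi\bw^*/\max\{1,\|\bPhi\bw^*\|\}$. For vectors $\mathbf a,\mathbf a'$ of norm at most one, $\inprod{\bPhi\mathbf a}{\bPhi\mathbf a'}$ has mean $\inprod{\mathbf a}{\mathbf a'}$ and variance at most $2/D'$. Hence
\[
\E\|\bP_x(\bPhi^\top\bPhi\bw^*-\bw^*)\|^2\le\frac{2k}{D'},\qquad
\E\big(\|\bPhi\bw^*\|-1\big)_+^2\le\E\big(\|\bPhi\bw^*\|^2-\|\bw^*\|^2\big)^2\le\frac2{D'}.
\]
Also $\|\bu^*-\bPhi\bw^*\|\le(\|\bPhi\bw^*\|-1)_++1/N$, and $\E\|\bP_x\bPhi^\top\|^2\le k$ by comparison with the Frobenius norm. The triangle and Cauchy--Schwarz inequalities give
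\[
\E\big|f(x;\bPhi^\top\bu^*)-f(x;\bw^*)\big|\le\E\|\bP_x(\bPhi^\top\bu^*-\bw^*)\|\le2\sqrt{2k/D'}+\sqrt k/N .
\]
Theorem~\ref{thm:utility} holds for every $\bPhi$ and adds $\tilde O(\sqrt{kD'}/(\epsilon N))$. The total is $\tilde O(\sqrt{k/(\epsilon N)})$.

\medskip
\noindent\textbf{Lower Bound.}
We use a standard reconstruction argument. Put
\[
t=\min\{N,\lfloor1/\epsilon\rfloor\},\qquad n=\min\{D,\lfloor N/t\rfloor\},\qquad k'=\min\{k,n\},\qquad B=\lfloor n/k'\rfloor ,
\]
so that $n/2\le Bk'\le n$. Let $\bw^{(1)},\dots,\bw^{(B)}$ be disjoint blocks of $k'$ coordinates of $\bw$. By comparing volumes, a maximal $\frac12$-separated subset of the unit ball of $\R^{k'}$ has at least $2^{k'}$ points. Label $2^{k'}$ of them as $\mathbf p_{\mathbf s}$, for $\mathbf s\in\{\pm1\}^{k'}$.

A record is either a dummy with zero loss or a triple $(l,i,y)$ with $l\le B$, $i\le k'$ and $y\in\{\pm1\}$. The loss of a triple is
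\[
f((l,i,y);\bw)=\min_{\mathbf s:\,s_i=y}\big\|\bw^{(l)}-\mathbf p_{\mathbf s}/\sqrt B\big\|,
\]
which has rank at most $k$. Draw independent uniform signs $y_{li}$. Form a dataset from $t$ copies of each $(l,i,y_{li})$, padded with dummies to size $N$. The vector whose $l$-th block is $\mathbf p_{(y_{l1},\dots,y_{lk'})}/\sqrt B$, and whose other coordinates are zero, lies in the unit ball and has zero loss.

Given the output $\hw$, guess $y_{li}$ to be the sign $y$ with the smaller value of $f((l,i,y);\hw)$. The two values sum to at least $1/(2\sqrt B)$. So if the guess is wrong, each of the $t$ copies has loss at least $1/(4\sqrt B)$.

Flipping $y_{li}$ changes $t\le1/\epsilon$ records. By group privacy, the two output distributions satisfy \eqref{eq:dp} in both directions, with parameters $1$ and $\delta'=et\delta\le e/10$. Adding the two inequalities for the two correct guesses shows that the guess is wrong with probability at least $(1-\delta')/(1+e)\ge1/6$. The excess risk, averaged over the signs, is therefore at least
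\[
\frac{Bk't}{24N\sqrt B}\ \ge\ \frac{t\sqrt{k'n/2}}{24N}.
\]

If $\epsilon N<1$, then $t=N$, and this is a positive constant. Otherwise $t\ge1/(2\epsilon)$ and $n\ge\frac12\min\{D,\epsilon N\}$. If $k'=k$, the bound is then at least $c\sqrt{k\min\{D,\epsilon N\}}/(\epsilon N)$. If $k'<k$, then $k'=n=\lfloor N/t\rfloor$, and the bound is again at least a positive constant. In every case it is at least $c\alpha$. \qed

\end{document}
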